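\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{ass}[theo]{Assumption}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\sgn}{sgn}

\title[Phase diagram of a Hawkes process with inhibition]{The phase diagram of a two-population Hawkes process with inhibition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Hawkes process with one excitatory and one inhibitory population, exponential weight functions and rectified linear rates, for which Raad and L\"ocherbach gave a sufficient condition for exponential ergodicity. Assuming only that the inhibitory population receives input from the excitatory one, we determine the recurrence type for all values of the parameters. On its natural state space, the process is exponentially ergodic if and only if the product of the two cross weights exceeds an explicit threshold in absolute value. Below the threshold it is transient. At the threshold it can be positive recurrent, null recurrent or transient, and we decide every case. In the critical positive recurrent case we find the exact polynomial order of the stationary tail and of the convergence in total variation.
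\end{abstract}

\maketitle

\section{Introduction and main result}

The model of this paper is the one of Raad and L\"ocherbach \cite{RL}. It has $N_+\ge1$ excitatory and $N_-\ge1$ inhibitory units, leakage rates $\nu_\pm>0$, baseline rates $a^i_\pm>0$, and weights
$$c_{++}\ge0,\qquad c_{+-}\ge0,\qquad c_{-+}\le0,\qquad c_{--}\le0 .$$
Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The counting process $Z^i_\pm$ of unit $i$ in population $\pm$ has intensity $a^i_\pm+X_\pm(t-)^+$, no two units jump simultaneously, and
\begin{align*}
dX_+(t)&=-\nu_+X_+(t)\,dt+\frac{c_{++}}{N_+}\sum_{i=1}^{N_+}dZ^i_+(t)+\frac{c_{-+}}{N_-}\sum_{j=1}^{N_-}dZ^j_-(t),\\
dX_-(t)&=-\nu_-X_-(t)\,dt+\frac{c_{+-}}{N_+}\sum_{i=1}^{N_+}dZ^i_+(t)+\frac{c_{--}}{N_-}\sum_{j=1}^{N_-}dZ^j_-(t).
\end{align*}
Put $a_\pm=N_\pm^{-1}\sum_i a^i_\pm$, $D=\operatorname{diag}(\nu_+,\nu_-)$, $v_+=(c_{++},c_{+-})/N_+$ and $v_-=(c_{-+},c_{--})/N_-$. Then $X=(X_+,X_-)$ is a non-explosive piecewise deterministic Markov process. Its generator at $z=(x,y)$ is
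\begin{equation}\label{eq:gen}
Af(z)=-Dz\cdot\nabla f(z)+\sum_\pm\lambda_\pm(z)\,[f(z+v_\pm)-f(z)],
\end{equation}
where $\lambda_+(z)=N_+(a_++x^+)$ and $\lambda_-(z)=N_-(a_-+y^+)$. We abbreviate
$$\alpha=c_{++}-\nu_+,\qquad \beta=|c_{-+}|,\qquad \gamma=c_{+-},\qquad \delta=\nu_-+|c_{--}|,\qquad \kappa=\beta\gamma .$$
Thus $\kappa$ is the gain of the feedback loop between the two populations.

The stability condition of Br\'emaud and Massouli\'e \cite{BM} involves the absolute values of the weights, and those of \cite{CGMT,SRR} involve their positive parts. In the present model, conditions of either kind force $\alpha<0$, so that the excitatory population is stable on its own. Raad and L\"ocherbach \cite{RL} showed that inhibition can stabilise a supercritical excitatory population. Under a non-degeneracy hypothesis, they proved positive Harris recurrence and exponential ergodicity when
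\begin{equation}\label{eq:RL}
|\alpha|<\delta\qquad\text{and}\qquad 4\kappa>(\alpha+\delta)^2 .
\end{equation}
Costa, Maillard and Muraro \cite{CMM} later found the curve separating geometric ergodicity from transience for a discrete-time Hawkes process with memory two, and left the behaviour on that curve open. Like our threshold below, their curve contains a line segment that joins a parabola. For a closely related class of rectified networks, Baeumer and Kresin \cite{BK} proved that an invariant probability exists if all solutions of the fluid equation tend to zero. They also proved that existence is undecidable when the dimension is part of the input, so effective exact criteria can only be expected for restricted classes.

Our aim is to give such a criterion for the model of \cite{RL}, with no boundary case left out. Most of the work concerns the critical parameters, where the fluid equation has a ray of equilibria and does not determine the answer. Critical processes on the half-line are classified by Lamperti's method \cite{La}; see \cite{DKW} for their stationary tails. Adam \cite{Ad} and Kersting \cite{Ke} extended the recurrence criteria to multidimensional growth models with a primitive non-negative mean matrix. We borrow from these works the comparison with a one-dimensional process along a left eigenvector. Their theorems do not apply here, because our drift is only piecewise linear and has a negative off-diagonal coefficient. Moreover, for some critical parameters the drift matrix is nilpotent, and then the one-dimensional comparison itself fails. In that case we use the harmonic function of killed integrated Brownian motion \cite{McK,GJW}, which Denisov and Wachtel \cite{DW} used in a similar spirit for integrated random walks.

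\begin{ass}\label{ass}
The inhibitory population receives input from the excitatory one: $c_{+-}>0$.
\end{ass}

This is implied by \eqref{eq:RL}. Let $H$ be the linear span of the vectors $e^{-sD}v_\pm$, $s\ge0$. The process never leaves $H$, and from any starting point its distance to $H$ decays exponentially. We take $H$ as the state space. Under the hypotheses of \cite{RL} we have $H=\R^2$; in degenerate cases $H$ is a line.

The threshold for the loop gain is
\begin{equation}\label{eq:kc}
\kappa_c=\max_{s\ge0}\,(\alpha-s)(\delta+s)=
\begin{cases}\alpha\delta&\text{if }\alpha\le\delta,\\ (\alpha+\delta)^2/4&\text{if }\alpha\ge\delta.\end{cases}
\end{equation}
When $\kappa=\kappa_c$ and $\alpha\le\delta$, we have $\alpha\ge0$, and we define
\begin{equation}\label{eq:theta}
m=\delta\nu_+a_+-\beta\nu_-a_-,\qquad
\sigma^2=\frac{\delta^2\nu_+^2}{N_+}+\frac{\alpha\beta\nu_-^2}{N_-},\qquad
\theta=\frac{2(\delta-\alpha)\,m}{\sigma^2}.
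\end{equation}
Let $P_t$ be the transition semigroup. For $V\ge1$ set $\|\mu_1-\mu_2\|_V=\sup_{|f|\le V}|\mu_1(f)-\mu_2(f)|$, and write $\|\cdot\|_{TV}$ when $V=1$. We call $X$ \emph{transient} if $|X(t)|\to\infty$ almost surely from every starting point. We call it \emph{null recurrent} if it is Harris recurrent and has no invariant probability.

\begin{theo}\label{theo:main}
Let Assumption \ref{ass} hold, and consider $X$ on $H$.

\noindent 1) If $\kappa>\kappa_c$, then $X$ is positive Harris recurrent, and its invariant probability $\mu$ satisfies $\int e^{\eta|z|}\mu(dz)<\infty$ for some $\eta>0$. For every $p\ge1$ there are $c_1,c_2>0$ such that, with $V(z)=1+|z|^p$,
\begin{equation}\label{eq:exp}
\|P_t(z,\cdot)-\mu\|_V\le c_1V(z)e^{-c_2t},\qquad z\in H,\ t\ge0 .
\end{equation}

\noindent 2) If $\kappa<\kappa_c$, or if $\kappa=\kappa_c$ and $\alpha>\delta$, then $X$ is transient.

\noindent 3) If $\kappa=\kappa_c$ and $\alpha\le\delta$, then $X$ is transient for $\theta>1$, null recurrent for $0\le\theta\le1$, and positive Harris recurrent for $\theta<0$. In the last case, for every $z\in H$,
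\begin{equation}\label{eq:poly}
\mu(\{z':|z'|>r\})\asymp r^{-|\theta|},\qquad \|P_t(z,\cdot)-\mu\|_{TV}\asymp t^{-|\theta|}
\end{equation}
as $r\to\infty$ and $t\to\infty$. Here $\asymp$ means that the ratio stays between two positive constants.

\noindent 4) Whenever $\mu$ exists, it is absolutely continuous with respect to Lebesgue measure on $H$.
\end{theo}

In particular, an estimate of the form \eqref{eq:exp} holds for some finite $V\ge1$ if and only if $\kappa>\kappa_c$. An invariant probability exists if and only if
$$\kappa>\kappa_c,\qquad\text{or}\qquad \kappa=\kappa_c,\quad \alpha<\delta\quad\text{and}\quad \delta\nu_+a_+<\beta\nu_-a_- .$$

\begin{rem}
(a) The second inequality in \eqref{eq:RL} already gives $\kappa>\kappa_c$. Hence parts 1) and 4) contain the main theorem of \cite{RL}, where $\mu$ was only shown to have an absolutely continuous component. They also show that a strong enough loop stabilises any amount of self-excitation, even if $c_{--}=0$.

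(b) In part 3) the baseline rates and the population sizes matter. Take $N_\pm=\nu_\pm=1$ and $(c_{++},c_{+-},c_{-+},c_{--})=(2,3,-1,-2)$. Then $\theta=\frac25(3a_+-a_-)$, so all three behaviours occur with the same weights.

(c) If $\alpha=\delta$ and $\kappa=\delta^2$, then $\theta=0$, and $X$ is null recurrent whatever the sign of $m$. This is the nilpotent case mentioned above.
\end{rem}

\section{Proof of Theorem \ref{theo:main}}

We first construct Lyapunov functions for each regime, then prove a Doeblin bound, and finally combine the two. Assumption \ref{ass} is in force throughout, and $c,C$ denote positive constants that may change from line to line.

Let $J=\max|v_\pm|$, and let $[f](z)$ be the supremum of $|f|$ over the closed ball of radius $J$ about $z$. The drift of $X$ is $F(z)+b$, where
$$F(z)=-Dz+N_+x^+v_++N_-y^+v_-,\qquad b=N_+a_+v_++N_-a_-v_- .$$
On the closed first quadrant,
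$$F(z)=Mz,\qquad M=\begin{pmatrix}\alpha&-\beta\\ \gamma&-\delta\end{pmatrix},\qquad \det(s-M)=\kappa-(\alpha-s)(\delta+s).$$
So in part 1) of the theorem $M$ has no eigenvalue in $[0,\infty)$, in part 2) it has a positive eigenvalue, and in part 3) its eigenvalues are $0$ and $\alpha-\delta$.

Put $\Gamma f(z)=\sum_\pm\lambda_\pm(z)(f(z+v_\pm)-f(z))^2$, so that $A(f^2)=2fAf+\Gamma f$. For $|z|\ge1$, Taylor's formula gives
\begin{align}
Af&=F\cdot\nabla f+O\big(|\nabla f|+|z|\,[\nabla^2f]\big),\label{eq:T2}\\
Af&=(F+b)\cdot\nabla f+\tfrac12\textstyle\sum_\pm\lambda_\pm\nabla^2f(v_\pm,v_\pm)+O\big(|z|\,[\nabla^3f]\big),\label{eq:T3}\\
A\phi(w)&=\phi'(w)Aw+\tfrac12\phi''(w)\Gamma w+O\big(|z|\,[\phi'''(w)]\big).\label{eq:chain}
\end{align}
In the last formula $w=w(z)$ is a function with bounded gradient. All our test functions are continuous, and continuously differentiable along the flow $e^{-tD}$. Dynkin's formula therefore holds up to exit times from bounded sets. Functions that are specified only for large $|z|$ are tacitly extended to the whole plane within this class.

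Let $S\subset H$ be the set of finite sums $\sum_je^{-s_jD}v_{e_j}$ with $s_j\ge0$ and $e_j\in\{+,-\}$, including the empty sum $0$. A \emph{region} is a closed set $G\subset\R^2$ with $0\notin G$. We write $G^\circ$ for its interior and $\tau=\inf\{t:X(t)\notin G\}$. Let $\partial^*G$ be the set of points outside $G^\circ$ at distance at most $J$ from $G$. If $X(0)\in G$ and $\tau<\infty$, then $X(\tau)\in\partial^*G$.

We shall verify the following conditions, which will imply recurrence, transience and the absence of an invariant probability, respectively.
\begin{itemize}
\item[(R)] There is $V\ge0$, tending to infinity as $|z|\to\infty$, with $AV\le0$ outside a compact set.
\item[(T)] There are a region $G$ and a function $f\ge0$ on $G\cup\partial^*G$ such that $Af\le0$ on $G$, $\inf_{\partial^*G}f>0$ and $\inf_{S\cap G^\circ}f=0$.
\item[(N)] There are a region $G$ and functions $f$ and $\bar f\ge\max(f,0)$ on $G\cup\partial^*G$ such that $f\le0$ on $\partial^*G$, $f>0$ at some point of $S\cap G^\circ$, and
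$$Af\ge0,\qquad A\bar f\le C,\qquad \Gamma\bar f\le C(1+\bar f)\qquad\text{on }G.$$
\end{itemize}

\subsection{Lyapunov functions for parts 1) and 2)}

Let $\psi$ be the polar angle of $z$. A \emph{gauge} on an interval of angles is a function $W(z)=|z|e^{U(\psi)}$ with $U$ smooth. It is \emph{strict} if $F\cdot\nabla W<0$. By \eqref{eq:T2} and homogeneity, a strict gauge on a compact interval satisfies, for each $p>0$,
\begin{equation}\label{eq:strict}
AW^p\le-c|z|^p\qquad\text{for large $|z|$ in the corresponding sector.}
\end{equation}

Call the direction of $z\neq0$ \emph{bad} if $F(z)=sz$ for some $s\ge0$, that is,
$$(s+\nu_+)x=c_{++}x^+-\beta y^+,\qquad (s+\nu_-)y=\gamma x^++c_{--}y^+ .$$
If $x\le0$, the second equation gives $y=0$, and the first then gives $x=0$. Hence $x>0$, and the second equation gives $y>0$. Bad directions are therefore eigendirections of $M$ in the open first quadrant. The next lemma is an elementary planar version, with prescribed boundary values, of the converse theorem for homogeneous Lyapunov functions \cite{Ro}.

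\begin{lem}\label{lem:glue}
Suppose that $[\psi_0,\psi_1]$ contains no bad direction. Then strict gauges exist near each of its points. Given strict gauges $W_0$ near $\psi_0$ and $W_1$ near $\psi_1$, there is a strict gauge on $[\psi_0,\psi_1]$ that equals $W_1$ near $\psi_1$ and a positive multiple of $W_0$ near $\psi_0$. If $\psi_0<\pi<\psi_1$, the multiple can be taken to be $1$.
\end{lem}

\begin{proof}
Let $\varrho(\psi)$ and $\Omega(\psi)$ be the radial and tangential components of $F$ on the unit circle. They are Lipschitz, and $F\cdot\nabla W=(\varrho+\Omega U')W$. By hypothesis, $\varrho<0$ wherever $\Omega=0$. So near each angle some constant $j$ satisfies $\varrho+\Omega j<0$. This inequality is preserved by convex combinations. A partition of unity thus gives a smooth function $j$ with $\varrho+\Omega j\le-c$ that agrees with the prescribed derivatives $U'$ near both ends. Take for $U$ a suitable primitive of $j$.

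Since $F(-1,0)=(\nu_+,0)$, we have $\Omega(\pi)=0$ and $|\Omega(\psi)|\le C|\psi-\pi|$. As $1/|\psi-\pi|$ is not integrable, there is a smooth $\zeta$, compactly supported in $(\pi,\psi_1)$, with $|\Omega\zeta|\le c/2$ and with any prescribed integral. Replacing $j$ by $j+\zeta$ proves the last claim.
\end{proof}

\begin{prop}\label{prop:stable}
If $\kappa>\kappa_c$, there is a function $W\asymp|z|$ such that $AV\le-cV+C$ both for $V=W^p$, $p\ge1$, and for $V=e^{\eta W}$ with $\eta>0$ small.
\end{prop}

\begin{proof}
There is no bad direction. Apply Lemma \ref{lem:glue} on $[0,2\pi]$, with the same gauge at both ends, to obtain a strict gauge $W$ on the punctured plane. The claim for $W^p$ is \eqref{eq:strict}. For $\eta\le1$ and large $|z|$, \eqref{eq:T2} gives
$$Ae^{\eta W}\le e^{\eta W}\big(-c\eta|z|+C\eta+C\eta^2|z|\big),$$
which proves the other claim.
\end{proof}

\begin{prop}\label{prop:unstable}
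If $M$ has a positive eigenvalue, then (T) holds.
\end{prop}

\begin{proof}
Let $\xi\ge\xi'$ be the eigenvalues, so that $\xi>0$; they may be equal. Put $u=(\xi+\delta)x-\beta y$ and $\gamma'=\gamma/(\xi+\delta)$. The cone $\{u>0,\ y>0\}$ lies in the first quadrant. Since $\kappa=(\alpha-\xi)(\delta+\xi)$ and $\xi+\xi'=\alpha-\delta$, in this cone
$$F\cdot\nabla u=\xi u,\qquad F\cdot\nabla y=\gamma'u+\xi'y .$$
Let $L=2(1+\gamma')/\xi$ and
$$f=Lu^{-1/2}+y^{-1}+yu^{-3/2},\qquad G=\{u>0,\ y>0,\ f\le\eps\}.$$
As $\eps\to0$, the quantities $1/u$, $1/y$ and $(u+y)/u^2$ tend to zero uniformly on $G$. We compute
$$F\cdot\nabla f=-u^{-1/2}-\gamma'uy^{-2}-\xi'y^{-1}-(\tfrac32\xi-\xi')\,yu^{-3/2}.$$
Put $\Sigma=u^{-1/2}+uy^{-2}+yu^{-3/2}$. Since $|\xi'|/y\le\frac12\gamma'uy^{-2}+C/u$, we get $F\cdot\nabla f\le-c\Sigma$ on $G$ for all small $\eps$, with $c$ independent of $\eps$. The error in \eqref{eq:T2} is at most
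$$C\Sigma/u+C(u+y)\big(u^{-5/2}+y^{-3}+yu^{-7/2}\big)\le C\Sigma\Big(\frac1u+\frac1y+\frac{u+y}{u^2}\Big).$$
Hence $Af\le0$ on $G$ for small $\eps$. Also $f\ge\eps$ on $\partial^*G$. Finally, $u(v_+)=(\xi+\delta)(\xi+\nu_+)/N_+>0$ and $y(v_+)>0$. So $f\to0$ along the points $nv_+\in S$.
\end{proof}

\subsection{Lyapunov functions for a simple zero eigenvalue}

We begin with facts that hold whenever $\kappa=\alpha\delta$ and $\alpha\le\delta$. Put
$$\omega=\delta-\alpha,\qquad z_*=(\delta,\gamma),\qquad q=\gamma x-\delta y,\qquad u=\delta x-\beta y=\omega x+\beta q/\delta .$$
Then $Mz_*=0$, and the direction of $z_*$ is the only bad one. We have $u(v_+)=\delta\nu_+/N_+$ and $u(v_-)=-\beta\nu_-/N_-$. On the closed first quadrant, therefore,
\begin{equation}\label{eq:uq}
F\cdot\nabla u=0,\qquad F\cdot\nabla q=-\omega q,\qquad Au=m,\qquad \Gamma u=\sigma^2x+O(1+|q|).
\end{equation}
The identity $Mz_*=0$ reads $Dz_*=N_+\delta v_++N_-\gamma v_-$. Thus
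$$nz_*=nN_+\delta\int_0^\infty e^{-sD}v_+\,ds+nN_-\gamma\int_0^\infty e^{-sD}v_-\,ds .$$
Replace the integrals by truncated Riemann sums with meshes $1/(nN_+\delta)$ and $1/(nN_-\gamma)$. The coordinates of the integrands are monotone, so we obtain points
\begin{equation}\label{eq:zn}
z_n\in S\qquad\text{with}\qquad \sup_n|z_n-nz_*|<\infty .
\end{equation}

In the rest of this subsection $\omega>0$, so that $(u,q)$ are linear coordinates. Fix $\eps_0>0$ so small that the cone $\cC=\{|q|\le\eps_0u\}$, without its vertex, lies in the open first quadrant. The function $u+|q|^3/u^2$ is a strict gauge near both edges of $\cC$. Lemma \ref{lem:glue} extends it from $\cC$ to a homogeneous function $W$ that is a strict gauge on the complementary closed sector. We modify $W$ on a compact set so that it is $C^2$ and $W\ge1$ everywhere. We shall compare $A$ with the operator
$$\cL\phi(w)=\frac{\sigma^2}{2\omega}\big(w\phi''(w)+\theta\phi'(w)\big),\qquad\text{for which}\qquad \cL w^a=\frac{\sigma^2}{2\omega}\,a(a-1+\theta)\,w^{a-1}.$$

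\begin{lem}\label{lem:comp}
Let $\phi$ be of class $C^3$ on $[1,\infty)$.

(a) Let $p\in\R$ and $L\ne0$, and suppose that $\phi^{(j)}(w)=O(w^{p-j})$ for $j=1,2,3$. Then $f=\phi(u)+L|q|^3u^{p-3}$ satisfies
$$\sgn(L)\,\big(Af-\cL\phi(u)\big)\le Cu^{p-3/2}\qquad\text{on $\cC$, for large $u$.}$$

(b) Suppose that $\phi'>0$ and $w|\phi''|+w^2|\phi'''|\le C_0\phi'$. Then
$$A\phi(W)\le\cL\phi(W)+C\phi'(W)W^{-1/2}\qquad\text{on }\{W\ge R\},$$
where $C$ and $R$ depend on $\phi$ only through $C_0$.
\end{lem}

\begin{proof}
(a) On $\cC$ we have $u\asymp|z|$ and $\Gamma u=\sigma^2u/\omega+O(1+|q|)$. So \eqref{eq:chain} gives $A\phi(u)=\cL\phi(u)+O((1+|q|)u^{p-2})$. The function $B=|q|^3u^{p-3}$ is $C^2$, with $|\nabla B|\le Cq^2u^{p-3}$ and $[\nabla^2B]\le C(1+|q|)u^{p-3}$. By \eqref{eq:T2} and \eqref{eq:uq},
$$AB=-3\omega B+O\big((1+|q|)u^{p-2}\big).$$
It remains to note that, for given $c,C>0$ and all $u\ge1$,
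\begin{equation}\label{eq:young}
C(1+|q|)u^{p-2}-c|q|^3u^{p-3}\le u^{p-3/2}\sup_{t\ge0}\,(C+Ct-ct^3),
\end{equation}
as one sees by putting $t=|q|/\sqrt u$.

(b) The hypothesis implies $[\phi'(W)]\le C\phi'(W)$. Hence
$$A\phi(W)=\phi'(W)AW+\tfrac12\phi''(W)\Gamma W+O(\phi'(W)/W).$$
Outside $\cC$ this is at most $\phi'(W)(C-cW)$ by \eqref{eq:strict}, whereas $|\cL\phi|\le C\phi'$. This proves the claim there. On $\cC$, the estimates of (a) with $p=1$ give
$$AW=m-3\omega\frac{|q|^3}{u^2}+O\Big(\frac{1+|q|}{u}\Big),\qquad \Gamma W=\frac{\sigma^2}{\omega}W+O(1+|q|),$$
and we conclude by \eqref{eq:young} with $p=1$.
\end{proof}

\begin{prop}\label{prop:simple}
Let $\kappa=\alpha\delta$ and $\alpha<\delta$. Then (T) holds if $\theta>1$, (R) holds if $\theta\le1$, and (N) holds if $\theta\ge0$.
\end{prop}

\begin{proof}
Let $G=\cC\cap\{u\ge R\}$ with $R$ large. At each point of $\partial^*G$ we have $u>0$, and either $u\le R$ or $|q|\ge\eps_0u$. Along the points \eqref{eq:zn}, $q$ is bounded and $u\to\infty$.

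{\bf Part 1.} If $\theta>1$, choose $0<a<\min(\theta-1,1/2)$ and put $f=u^{-a}+|q|^3u^{-3}$. Lemma \ref{lem:comp}(a) with $p=0$ gives $Af\le-cu^{-1-a}+Cu^{-3/2}\le0$ on $G$. Moreover $f\ge\min(R^{-a},\eps_0^3)$ on $\partial^*G$, and $f(z_n)\to0$. This is (T).

{\bf Part 2.} If $\theta\le1$, the function $\phi(w)=1+\log w-w^{-1/4}$ satisfies $\cL\phi\le-cw^{-5/4}$. The error in Lemma \ref{lem:comp}(b) is $O(W^{-3/2})$. So (R) holds with $V=\phi(W)$.

{\bf Part 3.} For later use we allow any $\theta$, and put $p=\max(1,1-\theta)$. Then $\cL(w^p-w^{p-1/4})\ge cw^{p-5/4}$ for large $w$. Define
$$f=u^p-u^{p-1/4}-\eps_0^{-3}|q|^3u^{p-3}-R^p .$$
By Lemma \ref{lem:comp}(a) and the description of $\partial^*G$, for $R$ large,
\begin{equation}\label{eq:sub}
Af\ge0\ \text{ on }G,\qquad f\le0\ \text{ on }\partial^*G,\qquad f\le u^p,\qquad f(z_n)\to\infty .
\end{equation}
If $\theta\ge0$, then $p=1$, and (N) holds with $\bar f=u$ by \eqref{eq:uq}.
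\end{proof}

\subsection{Lyapunov functions for a double zero eigenvalue}

Now let $\alpha=\delta$ and $\kappa=\delta^2$. Then $\beta>0$ and $u=\beta q/\delta$. We use the coordinates $(x,u)$ and the cone
$$\cC=\{|u|\le\delta x\}=\{0\le\beta y\le2\delta x\},$$
which corresponds to an interval of angles $[0,\psi_1]$ with $\psi_1<\pi/2$. On $\cC$ we have $F\cdot\nabla=u\partial_x$ and $\Gamma u=\sigma^2x+O(1+|u|)$. The leading part of $A$ will be $u\partial_x+\frac12\sigma^2x\,\partial_u^2$. After division by $x$, this is the generator of a Brownian motion $u$ and its integral $x^2/2$. This observation motivates the variable
$$s=c_*\,u\,x^{-2/3},\qquad c_*=(3\sigma^2)^{-1/3}.$$

\begin{lem}\label{lem:scal}
Let $a\in\R$ and $0\le n\le1$. Let $\phi\in C^3(\R)$ satisfy $|\phi^{(j)}(s)|\le C(1+s^+)^n(1+|s|)^{-j}$ for $0\le j\le3$. Then on $\cC$, for large $x$,
$$A\big(x^a\phi(s)\big)=\frac{x^{a-1/3}}{6c_*}\,\cD_a\phi(s)+O(x^{a-2/3}),\qquad \cD_a\phi=\phi''-4s^2\phi'+6as\phi .$$
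\end{lem}

\begin{proof}
The main term is exactly $(u\partial_x+\frac12\sigma^2x\partial_u^2)(x^a\phi(s))$. Put $\ell=x^{2/3}(1+|s|)$ and $Q=x^a(1+s^+)^n$. On $\cC$ we have $x^{2/3}\le\ell\le Cx$ and $1+|u|\le C\ell$. The chain rule gives
\begin{equation}\label{eq:der}
\big|\partial_x^i\partial_u^j\big(x^a\phi(s)\big)\big|\le CQ\,x^{-i}\ell^{-j},\qquad i+j\le3 .
\end{equation}
A bounded displacement changes $s$ by $O(x^{-2/3})$, so the same bounds hold for the suprema $[\,\cdot\,]$. Now use \eqref{eq:T3}. The terms not contained in the main term are
\begin{itemize}
\item first derivatives with bounded coefficients,
\item $\partial_u^2$ with coefficient $O(\ell)$,
\item $\partial_x\partial_u$, $\partial_x^2$ and third derivatives with coefficients $O(x)$.
\end{itemize}
Since $x\le\ell^2$, each of them is $O(Q/\ell)$, and $Q/\ell\le x^{a-2/3}$.
\end{proof}

\begin{prop}\label{prop:double}
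If $\alpha=\delta$ and $\kappa=\delta^2$, then (N) and (R) hold.
\end{prop}

\begin{proof}
{\bf Part 1. An almost harmonic function.} With $\Ai$ the Airy function, put
$$g(s)=e^{2s^3/3}\big(s\Ai(s^2)-\Ai'(s^2)\big),\qquad h=x^{1/3}g(s).$$
Up to normalisation and the change of variable above, $h$ is the harmonic function of \cite{GJW}. We check directly the properties that we need. From $\Ai''(t)=t\Ai(t)$ we get
$$g'(s)=e^{2s^3/3}\Ai(s^2)>0,\qquad g''=4s^2g'-2sg .$$
Thus $\cD_{1/3}g=0$. As $s\to-\infty$, $g$ and its derivatives decay faster than any power. In particular $g>0$. The classical asymptotics $\Ai(t)\sim(2\sqrt\pi)^{-1}t^{-1/4}e^{-2t^{3/2}/3}$, uniform in $|\arg t|\le\pi/2$, give $g'(s)=O(|s|^{-1/2})$ for $|\arg s|\le\pi/4$. By integration and Cauchy's estimates, $g^{(j)}(s)=O(s^{1/2-j})$ as $s\to+\infty$, for every $j\ge0$. So Lemma \ref{lem:scal} applies to $g$ with $n=1/2$.

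On $\cC$ we have $|s|\le Cx^{1/3}$. By \eqref{eq:der}, $|\partial_xh|+[\nabla^2h]\le Cx^{-1/2}$, so the jumps of $h$ are at most $Cx^{-1/3}g'(s)+Cx^{-1/2}$ in absolute value. Since $g$ is positive and $g''$ is bounded, $(g')^2\le2\|g''\|_\infty\,g$. Hence, on $\cC$ and for large $x$,
\begin{equation}\label{eq:h}
|Ah|\le Cx^{-1/3},\qquad \Gamma h\le C(1+h).
\end{equation}

{\bf Part 2. A strict supersolution.} We have
$$\cD_{1/4}\big(g+\tfrac13g(0)\big)=-\tfrac12\,s\,\big(g(s)-g(0)\big).$$
This is negative for $s\ne0$, and at most $-c$ for $|s|\ge1$. Choose a smooth $\chi\ge0$ with $\chi=0$ on $(-\infty,-1]$, $\chi(s)=s$ on $[1,\infty)$ and $\chi''(0)<0$. Then $\cD_{1/4}\chi$ is negative near $0$, vanishes for $s\le-1$ and equals $-\frac52s^2$ for $s\ge1$. So, for small $\eta>0$, the function
$$\phi=g+\tfrac13g(0)+\eta\chi$$
satisfies $\cD_{1/4}\phi\le-c$ and $\phi\asymp1+s^+$ on $\R$. Put $k=x^{1/4}\phi(s)$. Lemma \ref{lem:scal} with $n=1$ gives
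\begin{equation}\label{eq:k}
Ak\le-cx^{-1/12}\qquad\text{on $\cC$, for large $x$.}
\end{equation}

{\bf Part 3. Proof of (N).} Let $G=\cC\cap\{x\ge R\}$. For $R$ large, \eqref{eq:h} and \eqref{eq:k} give $A(h-k)\ge0$ on $G$. Outside a bounded set, the points of $\partial^*G$ satisfy $|s|\ge c_*\delta x^{1/3}$. At such points $h/k\le Cx^{1/12}s^{-1/2}$ if $s>0$, and $h/k\le Cx^{1/12}g(s)$ if $s<0$. Both bounds tend to zero as $x\to\infty$. So $h-k\le C_1$ on $\partial^*G$ for some $C_1>0$. Along the points \eqref{eq:zn} we have $s\to0$ and $x\to\infty$, hence $h-k\to\infty$. Thus (N) holds with $f=h-k-C_1$ and $\bar f=h$.

{\bf Part 4. Proof of (R).} We extend $k$ around the circle. For large $|z|$, the term $\eta x^{1/4}\chi(s)$ of $k$ vanishes near the angle $\psi_1$, and equals $\eta c_*ux^{-5/12}$ near the angle $0\equiv2\pi$. The following are strict gauges: $x$ near $\psi_1$, because $F\cdot\nabla x=u<0$ there; $y^-$ near $5\pi/4$; and $(\eta c_*ux^{-5/12})^{12/7}$ near $2\pi$, because $u\partial_x(ux^{-5/12})<0$ on the positive $x$-axis. Lemma \ref{lem:glue} therefore provides two functions.
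\begin{itemize}
\item A gauge $W_1$ on the whole circle that equals $x$ near $[0,\psi_1]$ and is strict on $[\psi_1,5\pi/4]$. On the remaining arc we interpolate arbitrarily.
\item A strict gauge $W_2$ on $[5\pi/4,2\pi]$ that equals $(\eta c_*ux^{-5/12})^{12/7}$ near $2\pi$ and a multiple of $y^-$ near $5\pi/4$. We extend it to $[\psi_1,5\pi/4]$ by that multiple of $y^-$.
\end{itemize}
Let $\zeta(\psi)\ge0$ be a smooth function on the circle, equal to $1$ near $[0,\psi_1]$ and supported in $(-\pi/2,\pi/2)$. For large $|z|$ define $V=k$ on $\cC$, and
$$V=\tfrac13g(0)\,W_1^{1/4}+W_2^{7/12}+\zeta(\psi)\,x^{1/4}g(s)\qquad\text{outside }\cC .$$
Then $V\ge c|z|^{1/4}$, and far from the origin $V=k$ on a conic neighbourhood of $\cC$. So \eqref{eq:k} gives $AV\le0$ on $\cC$ for large $|z|$.

Suppose that $\psi\in[\psi_1,5\pi/4]$. By \eqref{eq:strict}, the first term of $V$ contributes at most $-c|z|^{1/4}$ to $AV$. The third contributes $O(1)$, since $s\le-c|z|^{1/3}$ on its support in this sector. For the second we claim that $A(y^-)^{7/12}\le C$. Indeed, neither the flow nor the excitatory jumps increase $y^-$. An inhibitory jump increases $(y^-)^{7/12}$ by at most $J^{7/12}$, and does so only if $y\le J$, where $\lambda_-$ is bounded. Hence $AV\le0$ in this sector for large $|z|$.

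Suppose finally that $\psi\in[5\pi/4,2\pi]$. The second term contributes at most $-c|z|^{7/12}$, and the first contributes $O(|z|^{1/4})$. On the support of the third we have $u\asymp x\asymp|z|$ and $s\asymp|z|^{1/3}$. Its derivatives of order $j\le2$ are thus $O(|z|^{5/12-j})$, and it contributes $O(|z|^{5/12})$ by \eqref{eq:T2}. Again $AV\le0$ for large $|z|$.
\end{proof}

\subsection{A Doeblin bound and an occupation bound}

As in \cite{RL}, densities come from the randomness of the jump times.

\begin{prop}\label{prop:doeblin}
Let $K\subset H$ be compact.

(i) If an open set $O$ meets $S$, then $\inf_{z\in K}P_t(z,O)>0$ for every large $t$.

(ii) There is a probability $\mathfrak m$ on $H$, independent of $K$, with the following property. For every large $t$ there is $\eps>0$ such that $P_t(z,\cdot)\ge\eps\,\mathfrak m$ for all $z\in K$.

(iii) Every invariant probability is absolutely continuous on $H$.
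\end{prop}

\begin{proof}
Fix $t$ and types $e_1,\dots,e_n$. Consider the event that there are exactly $n$ jumps in $[0,t]$, of these types, at times $t-s_j$ with $0<s_1<\dots<s_n<t$. On this event,
\begin{equation}\label{eq:path}
X(t)=e^{-tD}z+\sum_je^{-s_jD}v_{e_j}.
\end{equation}
The rates $\lambda_\pm$ are bounded below, and they are bounded above along such paths. So on this event $(s_j)$ has a density that is bounded below uniformly in $z\in K$. Since $e^{-tD}z\to0$ uniformly on $K$, (i) follows.

Let $d=\dim H$. By the definition of $H$, there are types $e_1,\dots,e_d$ such that the vectors $e^{-s_jD}v_{e_j}$ form a basis of $H$ for some $s_1,\dots,s_d$. As $D$ is an automorphism of $H$, the Jacobian of $(s_j)\mapsto\sum_{j\le d}e^{-s_jD}v_{e_j}\in H$ is not identically zero. Being analytic, it is non-zero almost everywhere. Apply the inverse function theorem to \eqref{eq:path} with $t=1$ and $n=d$. It shows that, for all $z\in H$ near $0$, $P_1(z,\cdot)$ dominates a fixed multiple of Lebesgue measure on a fixed ball of $H$. Together with (i) for a neighbourhood of $0$, this gives (ii).

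On the event that each population has jumped at least twice by time $t$, condition on the sequence of types and on all the $s_j$ except $d$ of types $e_1,\dots,e_d$. The same Jacobian shows that the law of $X(t)$ on this event is absolutely continuous. The probability of the complementary event tends to zero uniformly in $z$, which proves (iii).
\end{proof}

The next lemma is a form of Kac's formula.

\begin{lem}\label{lem:kac}
Let $\mu$ be an invariant probability, $G$ a region, and $O\subset G$ an open set that meets $S$. There is a non-zero measure $\rho$ on $O\cap H$ such that, for all measurable $\Phi\ge0$,
$$\int\rho(dz)\,E_z\int_0^\tau\Phi(X(t))\,dt\le\mu(\Phi).$$
\end{lem}

\begin{proof}
Let $X$ be stationary with marginal $\mu$, indexed by $\R$. By Proposition \ref{prop:doeblin}(i), $\mu(G^c)>0$ and $P(X(0)\notin G,\ X(n)\in O)>0$ for some integer $n$. Decompose according to the last integer time before $n$ spent outside $G$. By stationarity, for some $j\ge1$ the event
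$$B=\{X(0)\notin G,\ X(1),\dots,X(j)\in G,\ X(j)\in O\}$$
has positive probability. Put $\rho=P(B,\ X(j)\in\cdot\,)$. By the Markov property at time $j$, the left side of the claimed inequality is at most
$$\sum_{n\ge0}E\Big[\ind_{\{X(0)\notin G,\ X(1),\dots,X(n)\in G\}}\int_n^{n+1}\Phi(X(t))\,dt\Big].$$
Shift the $n$-th term in time by $-n$. The events become disjoint, so the sum is at most $E\int_0^1\Phi(X(t))\,dt=\mu(\Phi)$.
\end{proof}

\subsection{Conclusion}

By Proposition \ref{prop:doeblin}(ii), all compact subsets of $H$ are petite for the chain $(X(n))_n$. We may therefore use the following results of Meyn and Tweedie \cite[Theorems 3.2, 4.2 and 6.1]{MT}, in which $V\ge0$ is a test function tending to infinity.
\begin{itemize}
\item If $AV\le0$ outside a compact set, then $X$ is Harris recurrent.
\item If $AV\le-c$ outside a compact set, then $X$ is positive Harris recurrent.
\item If $AV\le-cV+C$, then in addition $\mu(V)<\infty$, and \eqref{eq:exp} holds with weight $1+V$.
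\end{itemize}
We also need the fact that, for $V,\Phi\ge0$ and any invariant probability $\mu$,
\begin{equation}\label{eq:mom}
AV\le-\Phi+C\qquad\text{implies}\qquad\mu(\Phi)\le C .
\end{equation}
Indeed, Dynkin's formula gives $t^{-1}\int_0^tP_s(\Phi\wedge n)\,ds\le n\wedge(C+V/t)$. Integrate against $\mu$, let $t\to\infty$, and then let $n\to\infty$.

\begin{proof}[Proof of Theorem \ref{theo:main}]
Part 1) follows from Proposition \ref{prop:stable}, and part 4) is Proposition \ref{prop:doeblin}(iii). We prove the rest in five steps.

{\bf Step 1. (T) implies transience.} The open set $O=\{z\in G^\circ:f(z)<\frac12\inf_{\partial^*G}f\}$ meets $S$. Since $f(X(t\wedge\tau))$ is a non-negative supermartingale, $P_z(\tau=\infty)\ge1/2$ for $z\in O$. Let $K\subset H$ be compact. By Proposition \ref{prop:doeblin}(i), two probabilities are bounded below uniformly over starting points in $K$: that of staying in $G$ from some time on, and that of visiting $G^c$.

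Now apply L\'evy's zero-one law on the event that $X$ visits $K$ at arbitrarily large times. On this event, almost surely, $X$ stays in $G$ from some time on, and it also visits $G^c$ after time $n$ for every $n$. So this event is null, and $|X(t)|\to\infty$. With Propositions \ref{prop:unstable} and \ref{prop:simple}, this proves part 2) and the case $\theta>1$ of part 3).

{\bf Step 2. (N) excludes an invariant probability.} Let $z\in O=G^\circ\cap\{f>0\}$, and suppose that $E_z\tau<\infty$. Put $T=t\wedge\tau\wedge\inf\{s:|X(s)|\ge n\}$. Since $A\bar f\le C$, the mean $E_z\bar f(X(T))$ is bounded uniformly in $t$ and $n$. Since $A(\bar f^2)\le C(1+\bar f)$ on $G$, it follows that $E_z\bar f(X(T))^2\le C_z(1+t)$. By the properties of $f$ and the Cauchy--Schwarz inequality,
$$0<f(z)\le E_zf(X(T))\le E_z\big[\bar f(X(T));\,T<\tau\big]\le\big(C_z(1+t)\,P_z(T<\tau)\big)^{1/2}.$$
Letting $n\to\infty$ gives $P_z(\tau>t)\ge c/(1+t)$, which contradicts $E_z\tau<\infty$. So $E_z\tau=\infty$ on $O$. By Lemma \ref{lem:kac} with $\Phi=1$, there is no invariant probability. As (R) implies Harris recurrence, Propositions \ref{prop:simple} and \ref{prop:double} now settle the case $0\le\theta\le1$.

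{\bf Step 3. The case $\theta<0$: positive recurrence and the upper tail bound.} Here $\omega>0$ and $m<0$. Let $W$ be as in Lemma \ref{lem:comp}, and put $p=1-\theta$. Lemma \ref{lem:comp}(b) with $\phi(w)=w$ gives $AW\le m/2$ outside a compact set. Hence $X$ is positive Harris recurrent.

For $r\ge1$ define $\phi_r$ by $\phi_r(1)=0$ and
$$\phi_r'(w)=(1+w^{-1/4})\Big(\frac{wr}{w+r}\Big)^{|\theta|}.$$
These functions satisfy the hypothesis of Lemma \ref{lem:comp}(b) with a common $C_0$, and
$$\cL\phi_r(w)=-\frac{\sigma^2}{2\omega}\,\phi_r'(w)\Big(\frac1{4(1+w^{1/4})}+\frac{|\theta|\,w}{w+r}\Big).$$
The first term in the bracket absorbs the error of the lemma on $\{W\ge R\}$, for some $R$ independent of $r$. On $\{W\le R\}$, $A\phi_r(W)$ is bounded uniformly in $r$, because $\phi_r'(w)\le2w^{|\theta|}$. For $w\ge r$ we have $\phi_r'(w)\ge(r/2)^{|\theta|}$. Thus, for $r\ge R$,
$$A\phi_r(W)\le-c\,r^{|\theta|}\ind_{\{W\ge r\}}+C,$$
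with constants independent of $r$. By \eqref{eq:mom}, after enlarging $C$,
\begin{equation}\label{eq:up}
\mu(W\ge r)\le Cr^{\theta}\qquad\text{for all }r>0 .
\end{equation}

{\bf Step 4. The lower tail bound.} Take $G$ and $f$ from \eqref{eq:sub}. Choose a bounded open set $O\subset G$ that meets $S$ and on which $f\ge2$. Put $f_r=f-u^{p+1}/r$. For large $r$ we have $f_r\ge1$ on $O$. By \eqref{eq:chain} and \eqref{eq:uq}, $Af_r\ge-Cu^p/r$ on $G$.

The exit time from the compact set $G\cap\{u\le r\}$ is almost surely finite, by Proposition \ref{prop:doeblin}(i). At that time $f_r\le0$, by \eqref{eq:sub}. Dynkin's formula therefore gives
$$E_z\int_0^\tau\big(u^p\ind_{G\cap\{u\le r\}}\big)(X(t))\,dt\ge cr,\qquad z\in O\cap H .$$
Since $u\asymp W$ on $G$, Lemma \ref{lem:kac} yields $\mu(W^p\ind_{\{W\le r\}})\ge cr$ for all large $r$. On the other hand, \eqref{eq:up} and $p-1+\theta=0$ give
$$\mu\big(W^p\ind_{\{W\le\eps r\}}\big)\le\int_0^{\eps r}p\,w^{p-1}\mu(W\ge w)\,dw\le C\eps r .$$
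For a small fixed $\eps$ we obtain $r^p\mu(W>\eps r)\ge cr/2$. Together with \eqref{eq:up} and $W\asymp|z|$, this proves the first relation in \eqref{eq:poly}.

{\bf Step 5. The rate of convergence.} For the lower bound we compare tails, following Hairer \cite{Ha}. The function $\phi(w)=w^p+w^{p-1/4}$ satisfies $\cL\phi=-cw^{p-5/4}$. So $A\phi(W)\le C$ by Lemma \ref{lem:comp}(b), and $E_zW(X(t))^p\le C_zt$ for $t\ge1$. By Step 4 and Markov's inequality, for $L\ge1$,
$$\|P_t(z,\cdot)-\mu\|_{TV}\ge\mu(W>Lt)-P_z\big(W(X(t))>Lt\big)\ge(c-C_z/L)\,(Lt)^\theta .$$
It suffices to fix $L$ large.

For the upper bound, fix $a$ with $\max(1,|\theta|)<a<1+|\theta|$. Lemma \ref{lem:comp}(b) gives $AW^a\le-cW^{a-1}+C$. This implies
\begin{equation}\label{eq:two}
\|P_t(z,\cdot)-P_t(z',\cdot)\|_{TV}\le C\big(W(z)^a+W(z')^a\big)\,t^{-a}
\end{equation}
by a standard coupling argument (see \cite{Ha2}), which we recall. Run independent copies $X,X'$ from $z,z'$, and put $Y=W(X)^a+W(X')^a$. Outside a compact set $K\times K$, the drift of $Y$ is at most $-cY^{1-1/a}$. The expression $(Y^{1/a}+ct/a)^a$ is increasing and concave in $Y$, so it is a supermartingale up to the hitting time of $K\times K$. This hitting time therefore has $a$-th moment at most $CY(0)$.

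From $K\times K$, Proposition \ref{prop:doeblin}(ii) allows us to couple the copies after a fixed time with probability at least $\eps$. The mean of $Y$ at the end of this attempt is bounded. After a failure we start again. The time spent on the $n$-th attempt and the subsequent return to $K\times K$, counted as zero if that attempt is not needed, has $a$-th moment at most $C(1-\eps)^{n-1}$. By Minkowski's inequality, the coupling time has $a$-th moment at most $CY(0)$. This proves \eqref{eq:two}.

Finally, integrate in $z'$ against $\mu$, using also the trivial bound $2$ for the left side of \eqref{eq:two}. By \eqref{eq:up} and $a>|\theta|$, for $t\ge1$,
$$\|P_t(z,\cdot)-\mu\|_{TV}\le CW(z)^at^{-a}+C\int\min\big(1,W^a/t^a\big)\,d\mu\le C_z\,t^{\theta}.$$
This completes the proof of \eqref{eq:poly} and of the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ad} E. Adam, Criterion for unlimited growth of critical multidimensional stochastic models, \emph{Adv. Appl. Probab.} 48 (2016); arXiv:1502.04046.

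\bibitem{BK} B. Baeumer and C. Kresin, Undecidability of stationarity for signed ReLU Hawkes processes, arXiv:2612.04766 (2026).

\bibitem{BM} P. Br\'emaud and L. Massouli\'e, Stability of nonlinear Hawkes processes, \emph{Ann. Probab.} 24 (1996), 1563--1588.

\bibitem{CGMT} M. Costa, C. Graham, L. Marsalle and V. C. Tran, Renewal in Hawkes processes with self-excitation and inhibition, \emph{Adv. Appl. Probab.} 52 (2020), 879--915.

\bibitem{CMM} M. Costa, P. Maillard and A. Muraro, (Almost) complete characterization of stability of a discrete-time Hawkes process with inhibition and memory of length two, arXiv:2305.08498 (2023).

\bibitem{DKW} D. Denisov, D. Korshunov and V. Wachtel, At the edge of criticality: Markov chains with asymptotically zero drift, arXiv:1612.01592 (2016).

\bibitem{DW} D. Denisov and V. Wachtel, Exit times for integrated random walks, \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51 (2015), 167--193.

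\bibitem{GJW} P. Groeneboom, G. Jongbloed and J. A. Wellner, Integrated Brownian motion, conditioned to be positive, \emph{Ann. Probab.} 27 (1999), 1283--1303.

\bibitem{Ha} M. Hairer, How hot can a heat bath get?, \emph{Comm. Math. Phys.} 292 (2009), 131--177.

\bibitem{Ha2} M. Hairer, \emph{Convergence of Markov processes}, lecture notes, 2010.

\bibitem{Ke} G. Kersting, On recurrence and transience of multivariate near-critical stochastic processes, \emph{Electron. Commun. Probab.} 22 (2017); arXiv:1605.04064.

\bibitem{La} J. Lamperti, Criteria for the recurrence or transience of stochastic process I, \emph{J. Math. Anal. Appl.} 1 (1960), 314--330; Criteria for stochastic processes II: passage-time moments, ibid. 7 (1963), 127--145.

\bibitem{McK} H. P. McKean, A winding problem for a resonator driven by a white noise, \emph{J. Math. Kyoto Univ.} 2 (1963), 227--235.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes, \emph{Adv. Appl. Probab.} 25 (1993), 518--548.

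\bibitem{RL} M. B. Raad and E. L\"ocherbach, Stability for Hawkes processes with inhibition, \emph{Electron. Commun. Probab.} 25 (2020), no. 33, 1--9; arXiv:2004.01887.

\bibitem{Ro} L. Rosier, Homogeneous Lyapunov function for homogeneous continuous vector field, \emph{Systems Control Lett.} 19 (1992), 467--473.

\bibitem{SRR} D. Sulem, V. Rivoirard and J. Rousseau, Bayesian estimation of nonlinear Hawkes processes, \emph{Bernoulli} 30 (2024).

\end{thebibliography}

\end{document}
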